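# Indefinite causal order speeds up the identification of channels and causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses about a physical process are tested in repeated experiments, the probability of error typically decays exponentially. Quantum theory allows the experiments to take place in an indefinite order, but in the cases solved so far this freedom has left the decay rate unchanged. Here we show that indefinite order can increase the rate. We construct pairs of two-qubit channels for which a quantum superposition of orders beats the rate of every sequential strategy, by a factor that can be brought arbitrarily close to 3/2. The advantage holds on an open set of channel pairs. The same mechanism gives perfect discrimination, with two calls, of channels that require arbitrarily many calls in a definite order. Finally, we find the exact optimal rate for identifying which of three variables is the cause of a noisy bit. At every noise level, it exceeds the best rate attainable in a definite order.

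## Introduction

Testing causal hypotheses is a problem of process discrimination. The experimenter intervenes on some variables, observes others, and decides which candidate process connects them. The cost of a reliable decision is governed by the discrimination rate, the exponent with which the error probability decays in the number of trials. Chiribella and Ebler [1] showed that quantum probes double the rate at which the effect of a variable can be identified. They also asked whether the rate grows further if the trials take place in an indefinite order [2, 3]. For their noiseless problem they proved that it does not, and they left a full treatment of noise open.

The same question can be asked for any family of channels. Indefinite order is known to reduce the error probability when the number of calls is fixed and small [4, 5]. This does not imply a larger rate, because a long sequential strategy need not be a repetition of short ones. Indeed, adaptivity alone can improve the rate for quantum channels [6, 7], although it cannot do so for two classical channels [8].

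The asymptotic evidence has so far been negative. Zhu and Wang [9] proved that indefinite order improves neither the Stein exponent nor the strong converse exponent of two channels. Huang and Wilde [10] showed that it cannot increase the geometric Rényi divergences. Superpositions of orders give no asymptotic advantage in finite-dimensional single-parameter metrology [11], and no advantage at all on identical copies of a unitary gate [12]. To our knowledge, it has remained open whether indefinite order can ever increase the discrimination rate, also known as the Chernoff exponent.

Here we prove that it can. We first exhibit two quantum channels that are discriminated faster by a superposition of orders than by any sequential strategy with unlimited quantum memory. Two orders suffice for a strict advantage. With more orders the proven speedup approaches a factor 3/2, and it survives arbitrary small perturbations of the channels. We then show that, for error-free discrimination, the saving in the number of calls is unbounded. Finally, we solve a noisy cause identification problem exactly, and find that indefinite order increases the rate even when all the variables are classical.

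## Results

*Strategies and rates.* A black box implements one of finitely many known channels $\mathcal C_x$. The experimenter calls it $N$ times and guesses $x$. We compare three classes of strategies.

In a *sequential strategy*, the calls are interleaved with arbitrary operations on a quantum memory. Since the calls are identical, this class includes the strategies that choose their order classically.

In a *superposition of orders*, some initial calls are used to prepare a control register with basis $\{|\alpha\rangle\}$. Each value $\alpha$ selects an isometric circuit that uses every remaining call exactly once, in an order depending on $\alpha$. Represent each call by a Stinespring isometry with its own inaccessible environment, and let $V_\alpha$ be the resulting isometry of the circuit. The evolution is $\sum_\alpha|\alpha\rangle\langle\alpha|\otimes V_\alpha$, followed by a measurement. These strategies are circuits with quantum control of causal order [13], the simplest example being the quantum SWITCH [2].

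The most general strategy is an *indefinite tester* [1, 5]. This is a set of positive operators $\{T_x\}$ satisfying

$$\sum_x \operatorname{Tr}\big[T_x\,(J_1\otimes\cdots\otimes J_N)\big]=1 \tag{1}$$

for all Choi operators $J_1,\dots,J_N$ of channels. The summands are the outcome probabilities.

For each class, let $p_{\rm err}(N)$ be the minimum worst-case error probability. The discrimination rate is the limit of $-\frac1N\log p_{\rm err}(N)$, with logarithms in base 2. All our upper bounds hold for the limit superior, and all our lower bounds for the limit inferior. Averaging the error over a uniform prior gives the same rates. The three classes are nested, so that $R^{\rm seq}\le R^{\rm sup}\le R^{\rm ind}$.

*Signed combinations of experiments.* Suppose that $x\in\{0,1\}$ and that the experimenter holds one of two pure states, depending on $x$, with overlap $\gamma>0$. We call such a state a *key*. An isometry can convert a key into any other pair of pure states with the same overlap. In particular, let $\lambda_\alpha$ be complex numbers with $\sum_\alpha\lambda_\alpha=1$ and $\gamma\sum_\alpha|\lambda_\alpha|\le1$. Then the key can be converted into

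$$|\Gamma_x\rangle=\sum_\alpha\sqrt{\gamma|\lambda_\alpha|}\;e^{ix\arg\lambda_\alpha}\,|\alpha\rangle+\sqrt{1-\gamma\sum_\alpha|\lambda_\alpha|}\;|\star_x\rangle , \tag{2}$$

where the vectors $|\alpha\rangle,|\star_0\rangle,|\star_1\rangle$ are orthonormal.

Branch $\alpha$ contributes $\gamma\lambda_\alpha$ to the overlap between the two hypotheses. These contributions can be negative, like the weights in superpositions of time evolutions [14]. Different experiments can therefore cancel each other's ambiguous outcomes, provided that the environments do not record which experiment took place. The superposition of orders will ensure this condition. The use of pure states as a resource for later calls goes back to Refs. [6, 15].

*Two channels with conflicting requirements on the order.* Fix an integer $m\ge1$ and a probability $0<p\le1/2$, and set $c=6^{-m}$ and $\epsilon=c^m$. Let $|\kappa_0\rangle$ and $|\kappa_1\rangle$ be qubit states with overlap $c$.

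The input space is $\mathbb C^2\oplus\mathbb C^2$. The first summand has an orthonormal basis $|s_0\rangle,|s_1\rangle$. In the second summand, consider the two nearby orthonormal bases

$$|e_{0,0}\rangle=\begin{pmatrix}1\\0\end{pmatrix},\quad |e_{0,1}\rangle=\begin{pmatrix}0\\1\end{pmatrix},\qquad |e_{1,0}\rangle=\begin{pmatrix}\sqrt{1-\epsilon^2}\\-\epsilon\end{pmatrix},\quad |e_{1,1}\rangle=\begin{pmatrix}\epsilon\\ \sqrt{1-\epsilon^2}\end{pmatrix}. \tag{3}$$

The channel $\mathcal C_x$ measures its input in the basis $\{|s_0\rangle,|s_1\rangle,|e_{x,0}\rangle,|e_{x,1}\rangle\}$ and prepares two qubits, as follows.

- **Source in mode $a$.** On outcome $s_a$, it prepares $|\kappa_x\rangle|y\rangle$. If $a\ne x$, then $y=0$. If $a=x$, then $y=0$ with probability $p$ and $y=1$ otherwise. We call $y=1$ an *alarm*.
- **Test.** On outcome $e_{x,z}$, it prepares $|0\rangle|y\rangle$, where $y$ is the bit $z$ flipped with probability $p^{m+2}$.

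A test reveals $x$ with high reliability when its input is $|e_{x,x}\rangle$. Since $\langle e_{0,0}|e_{1,1}\rangle=c^m$, this input can be prepared from $m$ keys $|\kappa_x\rangle$. For this reason, the sources should precede the tests.

On the other hand, a source in mode $a$ can raise an alarm only under hypothesis $a$. It is best used to check the hypothesis that the tests have rejected. For this reason, the sources should follow the tests.

*Limit on sequential strategies.* A definite order cannot meet both requirements. In the Methods section we prove that

$$R^{\rm seq}\le\Big(1+\frac1{2m}\Big)\log\frac1p+6m+8 . \tag{4}$$

*Speedup from a superposition of orders.* Fix $K\ge2$, and let $b$ be a multiple of $m$. We use $K$ batches of $b$ source calls, and $n=(K-1)b/m$ test calls.

Before these, $N_0$ source calls provide a key with overlap $\gamma=c^{N_0}\le1/(2K-1)$. The key is converted into the control state (2), with branches $1,\dots,K$ of weight $+1$ and branches $1',\dots,(K-1)'$ of weight $-1$. In branches $j$ and $j'$, the experimenter does the following.

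1. Run the batches $i<j$ in mode 1 and the batches $i>j$ in mode 0.
2. Convert their keys into $n$ copies of $|e_{x,x}\rangle$ and run the tests. Let $g$ be the majority of the test bits, with ties resolved as 0.
3. Run the postponed batch $j$. Use mode $1-g$ in branch $j$, and mode 1 in branch $j'$.

In the branches $\star_0$ and $\star_1$, the remaining calls act on dummy inputs.

At the end, the batches run in mode 1 are exactly the first $h$, where $h=j-g$ in branch $j$ and $h=j$ in branch $j'$. Thus, for given $g$, every pattern with $0<h<K$ arises in two branches, namely $h+g$ and $h'$. Each call receives the same input in these two branches, so the environments cannot tell them apart. The control is left in a state proportional to $|h+g\rangle+(-1)^x|h'\rangle$, which reveals $x$ with certainty. For $g=1$ the two branches postpone different batches, and this is where the superposition of orders is needed.

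An error is therefore possible only when all the batches were run in mode $1-g$. The strategy performs as if the modes had been chosen after the tests, although the tests consumed the keys. In the Methods section we derive

$$R^{\rm sup}\ge\Big(1+\frac{m(K-1)}{2(mK+K-1)}\Big)\log\frac1p-1 . \tag{5}$$

For $K=2$, the strategy uses only two orders. With $m=4$ and $p=2^{-360}$, Equations (4) and (5) give $R^{\rm seq}\le437$ and $R^{\rm sup}\ge439$. For large $m$ and $K$, the coefficients of $\log(1/p)$ tend to $1$ and $3/2$, respectively.

*Robustness of the speedup.* The advantage does not depend on the exact purity of the keys. Our main result, proved in Appendix A, is the following.

**Theorem.** *For every $\eta>0$ there exist $m$, $p$ and $\nu>0$ with the following property. For arbitrary two-qubit channels $\mathcal E_0$ and $\mathcal E_1$, the channels $(1-\nu)\,\mathcal C_x+\nu\,\mathcal E_x$ satisfy*

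$$0<R^{\rm seq}<\infty\qquad\text{and}\qquad R^{\rm sup}\ge\Big(\frac32-\eta\Big)R^{\rm seq}. \tag{6}$$

These pairs form a scaled copy of the set of all pairs of channels. Hence the advantage holds on a set with non-empty interior, containing channels with full-rank Choi operators. The strategy does not require knowledge of $\mathcal E_0$ and $\mathcal E_1$.

*An unbounded advantage in perfect discrimination.* When no error is tolerated, the same cancellation has a larger effect. For every integer $M$, we construct two finite-dimensional channels that a superposition of two orders discriminates perfectly with two calls, while every sequential strategy with $M$ calls has non-zero error (see Methods).

It is known that no sequential circuit simulates the SWITCH exactly on all channels [16, 17]. Here the separation arises in a much weaker task, that of deciding between two known channels.

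*Identifying the cause of a noisy variable.* We now turn to the noisy version of a problem considered in Ref. [1]. One of $k$ classical variables $A_1,\dots,A_k$, with values $\pm1$, is the cause of a variable $B$. Under hypothesis $x$, one has $B=-A_x$ with probability $p$, and $B=A_x$ with probability $\bar p=1-p$. The noise level $0<p<1/2$ is now arbitrary.

A sequential strategy for this problem amounts to a feedback code for sending the message $x$ through a binary symmetric channel. For every fixed $k\ge3$, Berlekamp's theorem [18, 19] gives

$$R^{\rm seq}=-\log\big(p^{1/3}\bar p^{\,2/3}+p^{2/3}\bar p^{\,1/3}\big). \tag{7}$$

In Appendices B and C we prove that, for $k=3$ and $k=4$,

$$R^{\rm ind}=-\log\big(2\sqrt{p\bar p}\,\big). \tag{8}$$

By the inequality of arithmetic and geometric means, the rate (8) is strictly larger than the rate (7) at every noise level. Their ratio tends to $3/2$ as $p\to0$. Equation (8) is also the optimal rate for two candidates, so the third and fourth candidates come at no cost in the rate.

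The optimal tester is a logically consistent classical process, in the sense of Baumeler and Wolf [20]. It identifies the cause whenever at most $N/2-O(N^{2/3})$ outputs are flipped, wherever the flips occur. In a definite order, the largest tolerable fraction of flips is $1/3$ [18].

## Discussion

We have shown that the order of the calls is a resource for hypothesis testing even at the level of exponential rates. Together with Ref. [9], this separates two standard settings of channel discrimination. If one of the two error probabilities is held constant, indefinite order does not improve the exponent of the other. If both must decay, it can improve their common exponent.

The two rate separations have different physical status. The quantum example needs only coherent control of order, the type of operation demonstrated in photonic experiments [21]. Its parameters, however, are extreme, and we have not tried to optimize them. The cause identification problem is natural and shows a gap at every noise level, but we know no physical realization of its optimal tester.

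Several questions remain open. Both examples lead to the factor $3/2$, and we do not know whether larger factors are possible. We also do not know whether Equation (8) holds for $k\ge5$, or what replaces it when the candidate causes are quantum systems.

## Methods

*Error bound for sequential strategies.* We prove Equation (4) in a form that also covers perturbed channels.

**Proposition 1.** *Let $\mathcal C'_0,\mathcal C'_1$ be channels such that $\mathcal C'_x-\frac12\mathcal C_x$ is completely positive. Then every sequential strategy with $N$ calls has*

$$p_{\rm err}\ge\frac{p^{m+2}}4\left[\frac{p^{\,1+1/(2m)}}{4\cdot6^{2(m+1)}}\right]^N. \tag{9}$$

Without loss of generality, the initial state is pure and the operations between calls are isometries. Let $\rho_x$ be the state after $t$ calls under hypothesis $x$. We construct inductively vectors $\psi_0,\psi_1$ of norm at most 1 and non-negative integers $\ell_0,\ell_1,S,L$ such that

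$$\rho_x\ge4^{-t}p^{\ell_x}|\psi_x\rangle\langle\psi_x|,\qquad \omega:=|\langle\psi_0|\psi_1\rangle|\ge6^{-t}c^{\,S-mL}, \tag{10}$$

$$\ell_0+\ell_1=S+(m+2)L,\qquad S+L\le t . \tag{11}$$

At $t=0$, both vectors equal the initial state and all the integers vanish. The isometries between calls preserve these conditions.

To pass through a call, expand the identity on its input as

$$I=\sum_{a}|s_a\rangle\langle s_a|+\sum_{z_0,z_1}\langle e_{0,z_0}|e_{1,z_1}\rangle\;|e_{0,z_0}\rangle\langle e_{1,z_1}| . \tag{12}$$

This splits $\langle\psi_0|\psi_1\rangle$ into six terms, one of which has modulus at least $\omega/6$. According to that term, we keep a single Kraus operator of each $\mathcal C_x$.

1. *The term is $s_a$.* Replace $\psi_x$ with $(|\kappa_x,0\rangle\langle s_a|\otimes I)\psi_x$. The output $y=0$ has probability $p$ if $x=a$, and probability 1 otherwise. Increase $\ell_a$ and $S$ by one. The new overlap is at least $c\,\omega/6$.
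2. *The term has $z_0=z_1=z$.* Replace $\psi_x$ with $(|0,z\rangle\langle e_{x,z}|\otimes I)\psi_x$. The absence of a flip has probability at least $1/2$. The new overlap is at least $\omega/6$.
3. *The term has $z_0\ne z_1$.* Replace $\psi_x$ with $(|0,y\rangle\langle e_{x,z_x}|\otimes I)\psi_x$, using the same $y$ for both hypotheses. Exactly one hypothesis then requires a flip. Choose $y$ so that this is a hypothesis with the smallest $\ell_x$. Increase that $\ell_x$ by $m+2$, and increase $L$ by one. The coefficient in Equation (12) has modulus $\epsilon=c^m$, so the new overlap is at least $c^{-m}\omega/6$.

Passing from $\mathcal C_x$ to $\mathcal C'_x$ costs another factor $1/2$ in the weights. In all three cases, Equations (10) and (11) hold at time $t+1$.

Now $\omega\le1$ at every time. Since $c=6^{-m}$, Equation (10) implies $mL\le S+t/m$. Hence,

$$\ell_0+\ell_1\le2S+2L+\frac tm\le\Big(2+\frac1m\Big)t . \tag{13}$$

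It follows by induction that

$$\max\{\ell_0,\ell_1\}\le\Big(1+\frac1{2m}\Big)t+m+2 . \tag{14}$$

Indeed, case 1 raises the maximum by at most one, while case 3 adds $m+2$ to a number that is at most half of the bound (13).

At time $N$, let $P$ be the effect corresponding to the guess 1. Set $\alpha_0=\langle\psi_0|P|\psi_0\rangle$ and $\alpha_1=\langle\psi_1|(I-P)|\psi_1\rangle$. The Cauchy–Schwarz inequality gives $\omega\le\sqrt{\alpha_0}+\sqrt{\alpha_1}$, so one of the $\alpha_x$ is at least $\omega^2/4$. The error under that hypothesis is at least $4^{-N}p^{\ell_x}\omega^2/4$. Equation (9) follows from Equation (14) and from $\omega\ge(c/6)^N$. Since $2+2(m+1)\log6\le6m+8$, Equation (4) follows as well. ∎

*Error probability of the superposition of orders.* We now analyse the strategy described in the Results.

**Proposition 2.** *With $N=N_0+Kb+n$ calls, the strategy discriminates $\mathcal C_0$ from $\mathcal C_1$ with error probability*

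$$p_{\rm err}\le2^n\,p^{\,Kb+(m+2)n/2}. \tag{15}$$

The Stinespring isometry of $\mathcal C_x$ maps $|s_a\rangle$ to the product of $|\kappa_x\rangle$ with a state of the alarm bit and the environment. The keys are therefore uncorrelated with all other systems, and they do not depend on the mode. In every branch $j$ or $j'$, the tests receive the same input $|e_{x,x}\rangle^{\otimes n}$.

Store each alarm bit in a register labelled by its call. Store the $b$ unused keys in one fixed register, the same for all branches. Let $|\Theta_{x,g}\rangle$ be the component with majority $g$ of the joint state of the test outputs and their environments. Let $|\Omega_{x,h}\rangle$ be the state of all other systems, apart from the control, when exactly the first $h$ batches are run in mode 1. Neither vector depends on the order of the calls.

Omitting the branch $\star_x$, the final state is

$$\sqrt\gamma\sum_{g=0}^1|\Theta_{x,g}\rangle\otimes\Bigg[\sum_{h=1}^{K-1}\Big(|h+g\rangle+(-1)^x|h'\rangle\Big)|\Omega_{x,h}\rangle+|j_g\rangle\,|\Omega_{x,(1-g)K}\rangle\Bigg], \tag{16}$$

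where $j_0=K$ and $j_1=1$.

The experimenter measures $g$, and then measures the control in the orthonormal basis

$$|\star_0\rangle,\quad|\star_1\rangle,\quad|j_g\rangle,\quad\frac{|h+g\rangle\pm|h'\rangle}{\sqrt2}\quad(0<h<K).$$

Every outcome except $j_g$ determines $x$. On outcome $j_g$, all the batches were run in mode $1-g$. The experimenter then guesses $1-g$ if they raised an alarm, and guesses $g$ otherwise.

If $x=g$, no alarm is possible and the guess is correct. If $x=1-g$, an error requires at least $n/2$ flips among the tests, which has probability at most $2^np^{(m+2)n/2}$. It also requires all $Kb$ sources to stay silent, which contributes a factor $p^{Kb}$. This proves Equation (15).

The exponent of $p$ equals $(Kb+n)+mn/2$. Letting $b\to\infty$ at fixed $N_0$ gives Equation (5). Intermediate values of $N$ are covered by leaving a bounded number of calls unused. ∎

*Perfect discrimination with two calls.* Fix $M$, and define

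$$\epsilon_1=\tfrac12,\qquad c_i=\epsilon_i/9,\qquad\epsilon_{i+1}=c_i\epsilon_i/2 .$$

Choose complex numbers $\zeta_i$ with $|\zeta_i|=\epsilon_i$ and $|1+\zeta_i|=1$. On the space with basis $|0\rangle,\dots,|M\rangle$, define the unitaries $U_i=I+\zeta_i|i\rangle\langle i|$ for $i=1,\dots,M$.

The channel $\mathcal D_x$ picks a level $i\in\{1,\dots,M\}$ uniformly at random and announces it. It returns its input, after applying $U_i$ if $x=1$ and the identity if $x=0$. It also emits a qubit key $|\kappa_{x,i}\rangle$, with $\langle\kappa_{0,i}|\kappa_{1,i}\rangle=c_i$.

**Proposition 3.** *No sequential strategy discriminates $\mathcal D_0$ from $\mathcal D_1$ perfectly with $M$ calls. A superposition of two orders does so with two calls.*

Consider a sequential strategy with isometric operations. With probability $M^{-M}$, the announced levels are $1,2,\dots,M$, in this order. Conditional on this event, the states under both hypotheses are pure. Before the $i$-th call, their overlap has modulus at least $2\epsilon_i$. This is true for $i=1$. Since $\|U_i-I\|=\epsilon_i$, the $i$-th call leaves an overlap of modulus at least $c_i(2\epsilon_i-\epsilon_i)=2\epsilon_{i+1}$, which proves the claim by induction. The final states are not orthogonal, and so the error is non-zero.

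For the second statement, define

$$\lambda_{ij}=\frac{\operatorname{sgn}(j-i)-1}{\zeta_j}\quad(1\le j\le M),\qquad\lambda_{i0}=1-\sum_{j\ge1}\lambda_{ij},$$

with $\operatorname{sgn}0=0$. Then

$$\sum_{j\ge0}|\lambda_{ij}|\le1+4\sum_{j=1}^i\frac1{\epsilon_j}\le\frac9{\epsilon_i}=\frac1{c_i}.$$

Hence, a key of level $i$ can be converted into a state $|\phi_{x,i}\rangle$ of the form (2), with weights $\lambda_{ij}$. We realize this state on the channel input and a three-level reference, identifying branch $j$ with $|j\rangle|2\rangle$ and $\star_x$ with $|0\rangle|x\rangle$. This gives

$$\langle\phi_{0,i}|U_j|\phi_{1,i}\rangle=c_i(1+\zeta_j\lambda_{ij})=c_i\operatorname{sgn}(j-i). \tag{17}$$

Use the two calls in an equal superposition of their two orders. The earlier call receives the input $|0\rangle$ and returns it unchanged. Its key is converted, controlled on its level, into the input of the later call.

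At the end, read the level $i$ of call 1 and the level $j$ of call 2. The remaining state is

$$\frac1{\sqrt2}\Big(|1\to2\rangle\,|\kappa_{x,j}\rangle\,U_j^{\,x}|\phi_{x,i}\rangle+|2\to1\rangle\,|\kappa_{x,i}\rangle\,U_i^{\,x}|\phi_{x,j}\rangle\Big).$$

By Equation (17), the states for $x=0$ and $x=1$ have overlap $\frac12c_ic_j[\operatorname{sgn}(j-i)+\operatorname{sgn}(i-j)]=0$. They can therefore be distinguished perfectly. ∎

## Appendix A: The speedup in the presence of arbitrary perturbations

Here we prove the Theorem. Let $\mathcal C'_x=(1-\nu)\mathcal C_x+\nu\mathcal E_x$. Outcome probabilities are linear in each call. We may therefore regard each call as *faulty*, meaning that it implements $\mathcal E_x$, independently with probability $\nu$.

*Step 1: restoring the keys.* Let $h_2$ be the binary entropy. Fix $0<\delta<1/2$ such that $\theta:=1-2\delta-h_2(\delta)>0$. Let $b'$ be the largest multiple of $m$ not exceeding $\theta b$.

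Let $\mathsf S_x\subset(\mathbb C^2)^{\otimes b}$ be the span of the products of $|\kappa_x\rangle$ and $|\kappa_x^\perp\rangle$ with at most $\delta b$ factors $|\kappa_x^\perp\rangle$. The next lemma is an application of the conversion method of Duan, Feng and Ying [15].

**Lemma 1.** *There are an isometry $\Lambda$ on $(\mathbb C^2)^{\otimes b}$ and isometries $\Lambda_x$ on $\mathsf S_x$ such that $\Lambda|v\rangle=|\kappa_x\rangle^{\otimes b'}\otimes\Lambda_x|v\rangle$ for every $x\in\{0,1\}$ and every $|v\rangle\in\mathsf S_x$.*

*Proof.* The products that span $\mathsf S_x$ form an orthonormal basis $\{|v_{x,i}\rangle\}$ with at most $2^{h_2(\delta)b}$ elements. Each inner product $G_{ij}=\langle v_{0,i}|v_{1,j}\rangle$ contains at least $(1-2\delta)b$ factors equal to $c$. Since $c\le1/2$,

$$\|G\|\le2^{h_2(\delta)b}\,c^{(1-2\delta)b}\le c^{\theta b}\le c^{b'} .$$

Thus $F=c^{-b'}G$ is a contraction. Define $\Lambda_0|v_{0,i}\rangle$ and $\Lambda_1|v_{1,j}\rangle$ to be the columns of

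$$\begin{pmatrix}I\\0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}F\\ \sqrt{I-F^\dagger F}\end{pmatrix},$$

respectively. The assignment $|v_{x,i}\rangle\mapsto|\kappa_x\rangle^{\otimes b'}\otimes\Lambda_x|v_{x,i}\rangle$ preserves all inner products. After enlarging the second output factor, it extends to an isometry on the whole space. ∎

*Step 2: the modified strategy.* Use $b$ initial source calls, $K$ batches of $b$ source calls, and $n=(K-1)b'/m$ tests. The total number of calls is $N=(K+1)b+n$. Apply $\Lambda$ to the key outputs of the initial calls and to those of each batch. Then proceed as before with the restored keys, taking $\gamma=c^{b'}$, which is at most $1/(2K-1)$ for large $b$. On outcome $j_g$, guess $1-g$ if and only if the $K$ batches raised more than $\delta b$ alarms.

*Step 3: the error probability.* Fix a set of at most $\delta b$ faulty calls. The purified output of each batch then lies in the tensor product of $\mathsf S_x$ with the space of its alarm bits and environments. By Lemma 1, it is mapped to $|\kappa_x\rangle^{\otimes b'}$ times a residual state. The residual state depends on $x$, on the batch and on its mode, but not on the time at which the batch is run. The initial calls factorize in the same way.

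The tests again receive the same input in all branches $j$ and $j'$. Hence the final state still has the form (16), with the residual states included in $|\Omega_{x,h}\rangle$. Only the outcome $j_g$ can lead to an error.

If $x=g$, only faulty calls can raise an alarm, and the guess is correct. If $x=1-g$, an error requires at least $n/2-\delta b$ flips in non-faulty tests, and at least $Kb-2\delta b$ silent non-faulty sources. Its probability is at most $2^Np^E$, where

$$E=Kb+\frac{(m+2)n}2-(m+4)\delta b\le3Kb .$$

The probability of having more than $\delta b$ faulty calls is at most $2^N\nu^{\delta b}$. With the choice $\nu=p^{3K/\delta}$, the total error is at most $2^{N+1}p^E$. Letting $b\to\infty$, we obtain

$$R^{\rm sup}\ge r\log\frac1p-1,\qquad r=\frac{K+(K-1)\,\theta\,\frac{m+2}{2m}-(m+4)\delta}{K+1+(K-1)\,\theta/m}. \tag{18}$$

*Step 4: choice of the parameters.* As $K\to\infty$ and $\delta\to0$, the coefficient $r$ tends to $(3m+2)/(2m+2)$. We may assume $\eta<1/2$. Choose $m$, $K$ and $\delta$ so that

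$$r>\Big(\frac32-\eta\Big)\Big(1+\frac1{2m}\Big).$$

Since $\nu\le1/2$, Proposition 1 applies, and Equation (4) holds for the perturbed channels. For sufficiently small $p$, Equations (4) and (18) give $R^{\rm sup}\ge(3/2-\eta)R^{\rm seq}$, with $R^{\rm seq}<\infty$ and $R^{\rm sup}>0$. In particular, the two channels are distinct. Repeating a fixed single-call experiment then shows that $R^{\rm seq}>0$. ∎

## Appendix B: A classical process that suppresses one of two correlations

A classical process is a function $W(\mathbf a|\mathbf y)\ge0$ of the inputs $\mathbf a=(a_1,\dots,a_N)$ and outputs $\mathbf y=(y_1,\dots,y_N)$ of the calls, satisfying

$$\sum_{\mathbf a,\mathbf y}W(\mathbf a|\mathbf y)\prod_{t=1}^NV_t(y_t|a_t)=1 \tag{19}$$

for all conditional distributions $V_1,\dots,V_N$ [20]. The diagonal of the Choi operator of a quantum channel is a conditional distribution. Therefore, a classical process and a guessing rule together define a diagonal indefinite tester.

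**Lemma 2.** *Let $a_t,y_t\in\{\pm1\}$, and set $u=\sum_ty_t$ and $v=\sum_ta_ty_t$. Let $\Delta$ be the smallest integer such that $\Delta\ge3N^{2/3}$ and $\Delta-N$ is odd. For all sufficiently large $N$, there is a classical process that vanishes unless $\min\{|u|,|v|\}<\Delta$.*

*Proof.* The proof has four steps.

*Step 1: definition of the process.* Let

$$f(w)=\max\{-1,\min\{1,w/\Delta\}\},\qquad\beta(w)=\min\{1,\,2-2|f(w)|\}.$$

The function $\beta$ equals 1 for $|w|\le\Delta/2$, vanishes for $|w|\ge\Delta$, and has Lipschitz constant $2/\Delta$. For $0\le j\le N-1$, define

$$H_j(u,v)=f(u)f(v)+\frac{2j+1-N}{\Delta^2}\,\beta(u)\beta(v). \tag{20}$$

For any function $H$, let $\langle H\rangle_\pm$ be the average of $H(u-y_t,\,v-a_ty_t)$ over the calls $t$ with $a_t=\pm1$. In other words, $H$ is evaluated after omitting a random call with that input. When $\mathbf a$ has exactly $j$ entries equal to $+1$, set

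$$W(\mathbf a|\mathbf y)=\frac{D}{2\binom Nj},\qquad D=\langle H_j\rangle_--\langle H_{j-1}\rangle_+ , \tag{21}$$

with the conventions $\langle H_N\rangle_-=1$ and $\langle H_{-1}\rangle_+=-1$.

*Step 2: normalization.* Fix $V_1,\dots,V_N$ and consider the following experiment. Omit a uniformly random call, give input $+1$ to $j$ of the others chosen uniformly at random, and give input $-1$ to the rest. Let $\bar H_j$ be the expected value of $H_j$ in this experiment, and set $\bar H_N=1$ and $\bar H_{-1}=-1$.

The input given to the omitted call does not affect the other outputs. Hence the strings with $j$ entries $+1$ contribute $(\bar H_j-\bar H_{j-1})/2$ to the sum (19). The sum over $j=0,\dots,N$ telescopes to 1.

*Step 3: positivity and support for $0<j<N$.* The outputs of the calls with input $\pm1$ add up to $\sigma_\pm=(u\pm v)/2$. Their averages are $\mu_+=\sigma_+/j$ and $\mu_-=\sigma_-/(N-j)$.

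The integers $u$ and $v$ have the parity of $N$, so neither equals $\pm\Delta$. Thus $f$ is affine on $[u-1,u+1]$ and on $[v-1,v+1]$. The first term of Equation (20) then contributes to $D$ exactly

$$f'(u)f(v)(\mu_+-\mu_-)+f(u)f'(v)(\mu_++\mu_-)-2f'(u)f'(v). \tag{22}$$

The second term contributes only if both $|u|$ and $|v|$ are smaller than $\Delta$. Outside that region there are three cases.

- If $|u|>\Delta$ and $|v|>\Delta$, then $D=0$.
- If $|u|>\Delta>|v|$, then $\sigma_+$ and $\sigma_-$ have the sign of $u$, and $D=(|\mu_+|+|\mu_-|)/\Delta$.
- If $|v|>\Delta>|u|$, then $\sigma_+$ and $-\sigma_-$ have the sign of $v$, and again $D=(|\mu_+|+|\mu_-|)/\Delta$.

It remains to consider $|u|,|v|<\Delta$. Write $b_\pm=\langle\beta(u)\beta(v)\rangle_\pm$ and

$$Q=\frac{\sigma_+^2}j+\frac{\sigma_-^2}{N-j}\ge\frac{(|\sigma_+|+|\sigma_-|)^2}N=\frac{\max\{|u|,|v|\}^2}N .$$

Equations (20) to (22) give

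$$\Delta^2D=2(Q-1)+b_-+b_++(2j-N)(b_--b_+). \tag{23}$$

If $\max\{|u|,|v|\}\le\Delta/2-1$, then $b_\pm=1$ and $\Delta^2D=2Q\ge0$. Otherwise, note that each $b_\pm$ is non-negative and lies within $4/\Delta$ of $\beta(u)\beta(v)$. Therefore,

$$\Delta^2D\ge\frac{2(\Delta/2-1)^2}N-2-\frac{8N}\Delta=\Big(\frac92-\frac83+o(1)\Big)N^{1/3},$$

which is positive for large $N$.

*Step 4: the cases $j=0$ and $j=N$.* Here $v=-u$ and $v=u$, respectively. In both cases, $D$ is the average of

$$1-f(w)^2-\frac{N-1}{\Delta^2}\,\beta(w)^2$$

over the values $w=u-y_t$. This expression is non-negative, because $1-f^2\ge1-|f|\ge\beta^2/2$ and $N/\Delta^2\le1/2$. It vanishes for all $t$ when $|u|>\Delta$. ∎

## Appendix C: Optimal rates for the identification of a noisy cause

**Proposition 4.** *For $k\in\{3,4\}$ and $0<p<1/2$, the optimal rates are given by Equations (7) and (8).*

*Proof.* We treat the sequential rate first, and then the two bounds on $R^{\rm ind}$.

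*Step 1: sequential strategies.* The channels are classical, so only the diagonal of a tester matters. The diagonal of a sequential tester is a randomized classical strategy, in which each input is drawn according to the earlier inputs and outputs. For a uniform prior, a deterministic strategy is optimal. Such a strategy is a feedback code, in which the symbol sent for message $x$ at time $t$ is the value assigned to $A_x$.

Berlekamp's theorem states that, for any fixed number $k\ge3$ of messages, the optimal error exponent of fixed-length codes over the binary symmetric channel with noiseless feedback is $-\log(p^{1/3}\bar p^{\,2/3}+p^{2/3}\bar p^{\,1/3})$ [18] (see also Ref. [19]). This is Equation (7).

*Step 2: achievability with indefinite order.* Use the process of Lemma 2. In call $t$, set

$$(A_1,A_2,A_3,A_4)=(+1,\,a_t,\,-a_t,\,-1),$$

omitting $A_4$ if $k=3$. Let $y_t$ be the observed value of $B$. Under hypothesis $x$, the product of the transition probabilities of the calls is

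$$(p\bar p)^{N/2}\,(\bar p/p)^{z_x/2},\qquad(z_1,z_2,z_3,z_4)=(u,v,-v,-u).$$

Guess an index with the largest $z_x$. On the support of $W$, at most one $z_x$ is as large as $\Delta$. An error under hypothesis $x$ therefore implies $z_x<\Delta$, which means that more than $(N-\Delta)/2$ outputs were flipped.

Equation (19), applied to uniform distributions, gives $\sum_{\mathbf a,\mathbf y}W(\mathbf a|\mathbf y)=2^N$. Hence,

$$p_{\rm err}\le\big(2\sqrt{p\bar p}\,\big)^N(\bar p/p)^{\Delta/2}. \tag{24}$$

*Step 3: optimality.* Take an arbitrary indefinite tester. The diagonal of $\sum_xT_x$ is a classical process $W$, with inputs in $\{\pm1\}^k$.

Let $V$ be the channel that acts as under hypothesis 1 when $A_1=A_2$, and outputs a uniformly random sign when $A_1\ne A_2$. Let $P$, $P_1$ and $P_2$ be the joint distributions of all inputs and outputs when the calls implement $V$, hypothesis 1 and hypothesis 2, respectively.

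Define $\xi=B\,(A_1-A_2)/2\in\{0,\pm1\}$, and let $\xi_t$ be its value in call $t$. The function $(1+\xi)V$ is also a conditional distribution. Inserting it in one or two calls of Equation (19) gives $\mathbb E_P[\xi_t]=0$ and $\mathbb E_P[\xi_s\xi_t]=0$ for $s\ne t$. By Chebyshev's inequality, the event $|\sum_t\xi_t|\le2\sqrt N$ has probability at least $3/4$ under $P$.

A call with $\xi_t=0$ contributes a factor 1 to the ratios $P_1/P$ and $P_2/P$. Any other call contributes $2\sqrt{p\bar p}\,(\bar p/p)^{\xi_t/2}$ to the first ratio and $2\sqrt{p\bar p}\,(\bar p/p)^{-\xi_t/2}$ to the second. On the above event, we thus have

$$\min\{P_1,P_2\}\ge\big(2\sqrt{p\bar p}\,\big)^N(p/\bar p)^{\sqrt N}\,P .$$

Given all the inputs and outputs, the distribution of the guess does not depend on the hypothesis. The errors under hypotheses 1 and 2 therefore add up to at least $\sum\min\{P_1,P_2\}$, and

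$$p_{\rm err}\ge\frac38\,\big(2\sqrt{p\bar p}\,\big)^N(p/\bar p)^{\sqrt N}. \tag{25}$$

Since $\Delta=O(N^{2/3})$, Equations (24) and (25) together prove Equation (8). ∎
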